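\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,fancybox}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Global Guarantees for Cubic Regularized Newton with Affine Scaling in Heterogeneous Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that cubic regularized Newton with affine scaling (CRNAS), a local method of Wu, Wang, Garner, Leder and Zhang, is a global method for mixtures whose subpopulations differ in one trait. The result covers every analytic model that obeys Descartes' rule of signs. Examples are sums of exponentials, Hill and logistic mixtures with a common slope, and binned exponential family mixtures. For arbitrary data, any number of subpopulations and \emph{every} interior starting point, the unmodified algorithm reaches a loss of at most $\max\{\Lambda L^*,\epsilon\}$ in $\tilde O(\epsilon^{-11/4})$ iterations, where $L^*$ is the global minimum. The exponent is absolute, and $\Lambda$ depends only on the response functions and the loss. No separation, overparameterization or randomness is needed. These problems have non-optimal second-order KKT points on the boundary, so the result does not follow from a stationarity guarantee. We show instead that the affine scaling geometry keeps the iterates away from the boundary while the fit is poor. Finally, for the PhenoPop drug response model, where several traits vary, we show that a joint fit can be trapped and that a dose-by-dose first stage removes the traps.
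\end{abstract}

\section{Introduction}

Many biological measurements are totals over a population that is not uniform. A tumor sample may contain several groups of cells with their own growth rates and drug sensitivities, while the experiment records only the overall cell count \cite{phenopop}. Recovering the groups means estimating their proportions, which lie in a simplex, and their traits, which lie in known ranges. The resulting optimization problem is constrained and non-convex. The usual remedy is to run a local solver from many starting points, with no assurance that any run has succeeded.

Wu, Wang, Garner, Leder and Zhang \cite{wu} designed a solver for such problems, called \emph{cubic regularized Newton with affine scaling} (CRNAS). They showed that it finds an approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations. Their experiments showed more. On mixtures of up to five subpopulations, the best of twenty CRNAS runs fitted the data reliably, while standard solvers often failed. They suggested convergence to second-order stationary points as the reason, and recalled that such points are globally optimal in some other non-convex models.

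Second-order stationarity cannot be the whole explanation. Even a noiseless sum of two exponentials has a second-order KKT point that is not optimal (Section~\ref{sec:examples}). In addition, affine scaling measures the gradient in a norm that degenerates at the boundary. Any step that shrinks a proportion makes the corresponding subpopulation harder to move afterwards. A global guarantee must therefore control the path of the algorithm.

We give such a guarantee when the subpopulations differ in one trait. From every interior starting point, CRNAS reaches the global minimum, up to a constant factor and an error $\epsilon$, in $\tilde O(\epsilon^{-11/4})$ iterations. The exponent does not depend on the number of subpopulations. The bound is uniform over the data, so the true subpopulations may be arbitrarily close or arbitrarily rare. When they are distinct and the noise is small, the iterates converge quadratically to the exact global minimizer. We also show that the restriction to one trait cannot simply be dropped, and how to work around it in the drug response problem of \cite{wu}.

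The rest of the paper is arranged as follows: Section~\ref{sec:method} sets up the problem, discusses earlier work and states the main theorem; Section~\ref{sec:case1} treats cancer drug response; Section~\ref{sec:case2} treats Hill and logistic mixtures; Section~\ref{sec:conclusion} summarizes the scope of the results; the appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Optimization Framework}

There are $S$ subpopulations. Subpopulation $i$ has a proportion $p_i$ and a trait $a_i$, and we rescale the range of the trait to $[0,1]$. A pure population with trait $a$ gives the response $u_t(a)$ in observation $t=0,\dots,T$. For $\theta=(p,a)$, let $\mu_\theta$ be the probability measure with mass $p_i$ at $a_i$. The mixture predicts
\[
f_t(\theta)=\sum_{i=1}^S p_iu_t(a_i)=\int u_t\,d\mu_\theta .
\]
Given data $y$, we solve
\begin{equation}\label{eq:problem}
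\begin{array}{ll}
\min_{\theta} & L(\theta)=\sum_{t=0}^T\ell_t\big(f_t(\theta),y_t\big)\\[2pt]
\text{ s.t. } & \sum_i p_i=1,\quad p_i\ge0,\quad 0\le a_i\le 1 .
\end{array}
\end{equation}
We write $\Theta$ for the feasible set and $L^*$ for the global minimum.

\begin{assumption}\label{as:loss}
For each $t$, a fixed compact interval $I_t$ contains $u_t([0,1])$ and $y_t$. The function $\ell_t$ is real analytic near $I_t^2$, and on $I_t^2$ it satisfies $\ell_t(y,y)=0$ and $\partial_z\ell_t(z,y)=w_t(z,y)(z-y)$ with $w_t$ continuous and positive. Moreover, either
\begin{enumerate}
\item[(i)] $u_0\equiv1$ and $y_0=1$, or
\item[(ii)] $\sum_tu_t\equiv1$, $\sum_ty_t=1$, $I_t\subset(0,\infty)$ and $\ell_t(z,y)=z-y-y\log(z/y)$.
\end{enumerate}
\end{assumption}

Case (i) includes weighted least squares and, for positive responses and data, least squares on a logarithmic scale and the Poisson deviance. Its term $t=0$ vanishes on $\Theta$, so it need not be a real measurement. Case (ii) is the multinomial likelihood.

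For general non-convex objectives, second-order interior methods come with stationarity guarantees \cite{helu,ds,wu}. For box-constrained quadratics satisfying a rank condition, Tseng \cite{tseng} proved that Dikin's method converges to a weak second-order point. Chen, Li and So \cite{cls} and Ding and Toh \cite{dt} study how methods with a barrier geometry can stall near non-stationary boundary points. None of these works addresses global optimality for \eqref{eq:problem}.

Counting sign changes is a classical tool for mixtures \cite{ks,braess,lr}. Convex methods solve related one-dimensional problems without separation \cite{srr,wy}, so the question here is the behavior of a general-purpose local solver on \eqref{eq:problem} itself. For Gaussian mixtures with fixed weights, local methods can fail \cite{jin}. Gradient EM succeeds under separation, overparameterization and a random start \cite{zhou}.

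The closest work is the preprint \cite{em}, which proves global convergence of EM for univariate Gaussian mixtures with free weights. It counts zeros of the first variation of the population likelihood, and finds that a suboptimal stationary point has too few distinct means, with strict curvature at each. That argument corresponds to the exact, interior case of our Lemmas~\ref{lem:normal} and~\ref{lem:curv}, and we claim no credit for it. We need a quantitative form that survives noise, colliding traits, vanishing proportions and active bounds, with exponents independent of $S$. We also need a way to control the trajectory near the boundary.

\subsection{Descartes Systems}

For $v\in\mathbb R^{T+1}$, write $U_v=\sum_tv_tu_t$. Our only structural requirement is Descartes' rule of signs \cite{ks}.

\begin{assumption}\label{as:des}
The functions $u_t$ are real analytic near $[0,1]$. For every $v\ne0$, the number of zeros of $U_v$ in $[0,1]$, counted with multiplicity, is at most the number of sign changes in $(v_0,\dots,v_T)$, where zero entries are ignored.
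\end{assumption}

Our examples all come from Laguerre's rule \cite[Part V]{ps}. It says that the Laplace transform of a nonzero signed measure with $n$ sign changes has at most $n$ zeros, with multiplicity, inside its interval of convergence. Thus $u_t(a)=e^{\tau_ta}$ satisfies Assumption~\ref{as:des} for any times $0=\tau_0<\dots<\tau_T$. So do the probabilities of $T+1$ consecutive bins of positive mass under a one-parameter natural exponential family. With case (ii), this covers binned Poisson, binomial and Gaussian location mixtures.

\subsection{Cubic Regularized Newton with Affine Scaling (CRNAS)}

We call the $3S$ numbers $p_i$, $a_i$, $1-a_i$ the \emph{slacks} of $\theta$ and write $\sigma(\theta)$ for the smallest. A point of $\Theta$ is \emph{interior} if $\sigma(\theta)>0$. Feasible directions $d=(\dot p,\dot a)$ form the space $V=\{\sum_i\dot p_i=0\}$. The logarithmic barrier of the slacks induces the local norm
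\[
\|d\|_\theta^2=\sum_{i=1}^S\left(\frac{\dot p_i^2}{p_i^2}+\frac{\dot a_i^2}{a_i^2}+\frac{\dot a_i^2}{(1-a_i)^2}\right),
\]
which dominates the Euclidean norm $\|d\|$. The size of the scaled gradient is
\[
g(\theta)=\max\{\nabla L(\theta)^\top d:\ d\in V,\ \|d\|_\theta\le1\}.
\]
The method of \cite{wu} minimizes the cubic model of Nesterov and Polyak \cite{np} over a Dikin ellipsoid.

\medskip
\noindent\shadowbox{\begin{minipage}{0.94\textwidth}
{\bf CRNAS \cite{wu}}
\begin{description}
\item[Step 0:] Take an interior point $\theta^0$ and constants $M>0$, $\alpha\in(0,1)$, $\eta\ge0$. Set $k=0$.
\item[Step 1:] Put $\theta^{k+1}=\theta^k+d^k$, where $d^k$ is any global minimizer of
\[
\nabla L(\theta^k)^\top d+\tfrac12d^\top\nabla^2L(\theta^k)d+\tfrac M6\|d\|_{\theta^k}^3
\quad\text{over } d\in V,\ \|d\|_{\theta^k}\le1-\alpha .
\]
\item[Step 2:] If $r_k:=\|d^k\|_{\theta^k}<\eta$, return $\theta^{k+1}$. Otherwise increase $k$ and repeat Step 1.
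\end{description}
\end{minipage}}
\medskip

Unless stated otherwise, $\eta=0$. By compactness, $\nabla^2L$ has a Euclidean Lipschitz constant $\beta>0$ on $\Theta$ that is valid for all admissible data.

\subsection{Overview of the Global Complexity Analysis}

Our main result follows; it is proved in Appendices~\ref{app:signs}--\ref{app:complexity}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:des} hold and let $M\ge2\beta$. There is a constant $\Lambda\ge1$, depending only on the $u_t$, $\ell_t$ and $I_t$, and a constant $C$, depending also on $S$, $M$ and $\alpha$, with the following property. For all data $y$, every interior $\theta^0$ and every $\epsilon\in(0,1]$, the CRNAS iterates satisfy
\[
L(\theta^k)\le\max\{\Lambda L^*,\epsilon\}\qquad\text{for all }\ k\ge N:=C\left(\delta^{-1}+\epsilon^{-5/4}\right)\epsilon^{-3/2}\log^2\frac1{\delta\epsilon},
\]
where $\delta=\sigma(\theta^0)$. If the stopping test is used with $0<\eta\le1/N$, the returned point satisfies the same bound on $L$.
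\end{theorem}

If the data come without noise from at most $S$ subpopulations, then $L^*=0$ and every run attains the global minimum in the limit.

The proof rests on three facts. Let $\rho$ be the norm of the residual, and call a fit \emph{poor} if $\rho$ exceeds a fixed multiple of its minimum.
\begin{enumerate}
\item At a poor fit, the part of the \emph{unscaled} gradient that pushes toward the boundary is at most $C\rho^{-5/2}$ times the \emph{scaled} gradient. So $1/\sigma$ grows at most linearly in the path length $\sum_kr_k$.
\item For an analytic objective, the path length is at most $C\log(1/\sigma)$.
\item At a poor fit, a small scaled gradient forces negative curvature. So each step has length at least $c\sigma\rho^3$.
\end{enumerate}
The first two facts give $1/\sigma\le C(1/\delta+\rho^{-5/2}\log(1/\sigma))$, which bounds $\sigma$ from below. The last two then bound the number of steps.

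The theorem also yields parameter recovery. Here $W_1$ is the Wasserstein distance, and the proof is in Appendix~\ref{app:recovery}.

\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{thm:main}, let $T\ge2S-1$ and $\theta^\circ\in\Theta$.
\begin{enumerate}
\item[(a)] For $k\ge N$, $\ W_1(\mu_{\theta^k},\mu_{\theta^\circ})\le C\big(\|y-f(\theta^\circ)\|+\sqrt\epsilon\,\big)^{1/(2S-1)}$.
\item[(b)] If $\theta^\circ$ is interior with distinct traits, there is $\rho_0>0$ such that the following holds whenever $\|y-f(\theta^\circ)\|\le\rho_0$. The global minimizer of \eqref{eq:problem} is unique up to relabeling, and CRNAS converges to it from every interior starting point, eventually at a quadratic rate.
\end{enumerate}
\end{corollary}

With $R$ replicates the noise is of order $R^{-1/2}$, so part (a) gives the error $R^{-1/(4S-2)}$ after $\tilde O(R^{11/4})$ iterations. This is the minimax rate for finite mixtures found by Heinrich and Kahn \cite{hk}.

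\section{Case Study I: Cancer Drug Response}\label{sec:case1}

\subsection{Problem Description}

In the PhenoPop model \cite{phenopop,wu}, the cell count at time $\tau$ and dose $d$, relative to the initial count, is
\[
f(\tau,d)=\sum_{i=1}^Sp_ie^{\tau a_i(d)},\qquad a_i(d)=\gamma_i+\log\left(b_i+\frac{1-b_i}{1+(d/E_i)^{n_i}}\right).
\]
We take $\gamma_i\in[0,1]$, $E_i,n_i>0$ and $b_i\in[b_{\min},1]$. The bound $b_{\min}\in(0,1/2]$ is our addition, and it keeps the rates $a_i(d)$ in $[\log b_{\min},1]$. The \emph{joint problem} is least squares in all the parameters, over a finite grid of positive times and of doses.

\subsection{Results for a Single Dose}\label{sec:examples}

At one dose, with the rates as traits, the model is a sum of exponentials and Theorem~\ref{thm:main} applies. Three least squares examples show why the theorem has the form it does.

\medskip\noindent\underline{Second-order KKT points need not be optimal.}
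Let $S=2$ and $T\ge2$, and take noiseless data from an interior point with distinct rates. Let $\hat a$ minimize the loss $L_1(a)$ of a single population. Then $L_1(\hat a)>0$, since $u_0,u_1,u_2$ interpolate at any three points. Also $\hat a$ is interior, since the $u_t$ with $t\ge1$ are increasing. Let $\hat\theta$ have $p=(1,0)$ and $a=(\hat a,\hat a)$. On the plane $p_1+p_2=1$,
\[
L(\theta)=L_1(p_1a_1+p_2a_2)+O\big(|p_2|(a_1-a_2)^2\big)\ge L(\hat\theta)-O(\|\theta-\hat\theta\|^3).
\]
So at $\hat\theta$ the gradient vanishes and the Hessian is positive semidefinite on all of $V$, although $L(\hat\theta)>L^*=0$.

\medskip\noindent\underline{The factor $\Lambda$ cannot be $1$ for all data.}
Take $S=1$, $u=(1,z,z^2)$ with $z=5^a\in[1,5]$, and $y=(1,-70,36)$. The loss $(z+70)^2+(z^2-36)^2$ has a strict local minimum $6266$ at $z=1$, but equals $5746$ at $z=5$. By Lemma~\ref{lem:step}(d), CRNAS started near $z=1$ stays near it.

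\medskip\noindent\underline{The bound cannot be logarithmic in $1/\epsilon$.}
Take $S=1$ and noiseless data from $a=0$, so that $L$ is of order $a^2$. The cubic model is nonpositive at $d^k$, which gives $r_k\le Ca^k$ for the $k$th iterate $a^k$. Hence $1/a^k$ grows by at most a constant per step, and $\Omega(\epsilon^{-1/2})$ iterations are needed.

\subsection{Results for the Joint Problem}

In the joint problem several traits vary, and the conclusion of Theorem~\ref{thm:main} fails. Two subpopulations can be matched in the wrong order across doses.

\begin{proposition}\label{prop:trap}
Let $S=2$, and let the grid contain the times $3,6,9$, the dose $0$ and a positive dose, as in \cite{wu}. There are noiseless data and a connected component $\Omega$ of a strict sublevel set of the joint loss such that $\inf_\Omega L>0$. If its cubic model majorizes $L$, CRNAS started in $\Omega$ never leaves $\Omega$.
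\end{proposition}

The traps disappear if the proportions are first allowed to depend on the dose.
\begin{description}
\item[Stage 1:] At each dose separately, run CRNAS from any interior point to fit $S$ proportions and $S$ rates.
\item[Stage 2:] Label the subpopulations at each dose by increasing proportion. Read $p_i$ and $\gamma_i$ from dose $0$, and compute $b_i,E_i,n_i$ from three positive doses by \eqref{eq:hill}. Run CRNAS on the joint problem from this point.
\end{description}

\begin{theorem}\label{thm:pheno}
Let the grid contain at least $2S-1$ positive times, the dose $0$ and at least three positive doses. Let the true parameter be interior, with distinct proportions and with distinct rates at each dose of the grid. There is $\epsilon>0$ such that the following holds for all sufficiently small noise. If each run of Stage 1 has $M\ge2\beta$ and at least the $N$ iterations of Theorem~\ref{thm:main}, then Stage 2 converges quadratically to the global minimizer of the joint problem, which is unique up to relabeling.
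\end{theorem}

Both statements are proved in Appendix~\ref{app:pheno}. The twelve positive times used in \cite{wu} allow $S\le6$.

\section{Case Study II: Hill and Logistic Mixtures}\label{sec:case2}

\subsection{Problem Description}

Suppose the subpopulations share a known Hill coefficient $n$ and a known maximal effect, and differ in $\mathcal E=E^n$. After an affine change of the data, the viability at dose $d_t$ is
\begin{equation}\label{eq:cauchy}
u_t=\frac{\mathcal E}{\mathcal E+x_t},\qquad 0=x_0<x_1<\dots<x_T,
\end{equation}
with $x_t=d_t^n$. The logistic mixture $\sum_ip_i/(1+e^{-\gamma\tau+a_i})$ with a known common rate $\gamma>0$ has the same form. There $\mathcal E=e^{-a}$ and $x_t=e^{-\gamma\tau_t}$, with the times in decreasing order and the constant $u_0$ added.

\subsection{Results}

We have $U_v=\mathcal E\int_0^\infty e^{-\mathcal Es}\big(\sum_tv_te^{-x_ts}\big)\,ds$. Applying Laguerre's rule to the inner sum and then to the integral shows that \eqref{eq:cauchy} satisfies Assumption~\ref{as:des} on any compact range of positive $\mathcal E$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:recovery} apply to both models, for any doses or times. We make no claim about logistic mixtures in which the rates vary as well.

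\section{Conclusion}\label{sec:conclusion}

For mixtures with one heterogeneous trait, a single run of CRNAS from any interior point fits the data within a constant factor of the best possible. It finds the exact optimum when the subpopulations are distinct and the noise is small. Negative curvature is one reason. The other is that affine scaling cannot approach the boundary while the fit is poor.

The constants come from compactness and o-minimality. They are not explicit and may be very large for large $S$ or $T$. We do not expect the exponent $11/4$ to be sharp, and the lower bound above is only $1/2$. When several traits vary, our results support fitting one-trait slices of the data before the joint model.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

Appendix~\ref{app:signs} gives a stable form of the rule of signs; Appendix~\ref{app:landscape} describes the objective at a poor fit; Appendix~\ref{app:complexity} proves Theorem~\ref{thm:main}; Appendices~\ref{app:recovery} and~\ref{app:pheno} prove the remaining results. In Appendices~\ref{app:signs}--\ref{app:complexity}, the letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the $u_t$, $\ell_t$, $I_t$, $S$, $M$ and $\alpha$. Norms of functions are taken on $[0,1]$.

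\subsection{A Stable Rule of Signs}\label{app:signs}

Let $s\in\{\pm1\}^{T+1}$ have $n$ sign changes, and let $K_s=\{v:s_tv_t\ge0\text{ for all }t\}$. For $z\in[0,1]^n$, put $P_z(a)=\prod_j(a-z_j)$ and write
\[
U_v=R_{v,z}+P_zQ_{v,z}.
\]
Here $R_{v,z}$ is the Hermite interpolant of degree less than $n$, and $Q_{v,z}(a)$ is the divided difference $U_v[z_1,\dots,z_n,a]$. Both are linear in $v$ and smooth in $(z,a)$, also when nodes coincide. In particular, $\|Q_{v,z}\|_{C^2}\le C\|v\|$.

\begin{lemma}\label{lem:signs}
There are $\kappa\in(0,1]$, depending only on the $u_t$, and signs $\chi=\chi(s)\in\{\pm1\}$ such that for all $s$ and all $z\in[0,1]^n$:
\begin{enumerate}
\item[(a)] some $v$ has $R_{v,z}=0$ and $\kappa\le s_tv_t\le1$ for all $t$;
\item[(b)] if $v\in K_s$ and $\|R_{v,z}\|_{C^2}\le\kappa\|v\|$, then $\chi Q_{v,z}\ge\kappa\|v\|$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
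There are finitely many $s$, so fix one. The set
\[
Z=\{(v,z):v\in K_s,\ \|v\|=1,\ R_{v,z}=0\}
\]
is compact. Let $I$ contain one index from each of the $n+1$ constant blocks of $s$. The condition $R_{v,z}=0$ consists of $n$ linear equations, so it has a unit solution supported on $I$. Then $U_v$ has $n$ zeros, so the entries of $v$ on $I$ are nonzero and alternate. Hence $v$ or $-v$ lies in $K_s$. The pairs in $Z$ with $v$ supported on $I$ form a compact set, so these entries are bounded away from zero. Averaging the solutions over all $I$ proves (a).

If $v\in K_s\setminus\{0\}$ and $R_{v,z}=0$, then $Q_{v,z}$ has no zero in $[0,1]$, since otherwise $U_v$ would have $n+1$ zeros. For fixed $z$ these $v$ form a nonempty convex set, so $Q_{v,z}$ has one sign $\chi(z)$ on it. The sets $\{z:\chi(z)=1\}$ and $\{z:\chi(z)=-1\}$ are projections of compact subsets of $Z$, and they partition the cube. By connectedness, $\chi$ is constant. Thus $\chi Q_{v,z}(a)$ has a positive minimum on $Z\times[0,1]$. By compactness, a pair $(v,z)$ with $v$ a unit vector of $K_s$ and $R_{v,z}$ small is close to $Z$. This proves (b).
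\end{proof}

Let $\xi=f(\theta)-y$ and $\rho=\rho(\theta)=\|\xi\|$. Since $\rho\le C$, a higher power of $\rho$ is at most $C$ times a lower one; we use this freely. By Assumption~\ref{as:loss}, there are constants $w_\pm>0$, independent of $S$, with
\begin{equation}\label{eq:equiv}
w_-\rho^2\le L(\theta)\le w_+\rho^2 .
\end{equation}
Let $\theta^*$ minimize $\rho$ over $\Theta$, with measure $\mu^*$, residual $\xi^*$ and value $\rho^*$. Put $C_0=2\sqrt{T+1}/\kappa$. An interior point $\theta$ is \emph{poor} if $\rho>C_0\rho^*$.

Write $\mu=\mu_\theta$, and define the first variation and its centered version by
\[
\Phi=\sum_t\partial_z\ell_t(f_t,y_t)\,u_t,\qquad \varphi=\Phi-\int\Phi\,d\mu .
\]
Then $\partial L/\partial p_i=\Phi(a_i)$ and $\partial L/\partial a_i=p_i\varphi'(a_i)$. Put $\omega_i=a_i(1-a_i)$, and let $\mathbf e_i$ be the $i$th unit vector. Testing the definition of $g=g(\theta)$ with $\dot p=p_i(\mathbf e_i-p)$, and then with $\dot a=\omega_i\mathbf e_i$, gives
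\begin{equation}\label{eq:grad}
p_i|\varphi(a_i)|\le\sqrt S\,g,\qquad p_i\omega_i|\varphi'(a_i)|\le g .
\end{equation}

We have $\varphi=U_{\hat v}$ for a vector $\hat v$ with the signs of the residual. In case (i), $\hat v_t=w_t\xi_t$ for $t\ge1$, while $\hat v_0=-\int\Phi\,d\mu$ and $\xi_0=0$. In case (ii), $\int\Phi\,d\mu=\sum_t\xi_t=0$ and $\hat v_t=\xi_t/f_t$. In both cases $c\rho\le\|\hat v\|\le C\rho$, and we can choose $s$ so that $\hat v$ and $\xi$ both lie in $K_s$.

Until the end of Appendix~\ref{app:landscape}, fix a poor point $\theta$ and such an $s$, with its $n$ and $\chi$. Since $\int\varphi\,d\mu=0$, the function $\varphi$ has a zero, so $n\ge1$.

\begin{lemma}\label{lem:mass}
Let $z\in[0,1]^n$. If $\chi P_z\ge0$ on $[0,1]$, then $\int|P_z|\,d\mu\ge c\rho$. If $\chi P_z\le0$ on $[0,1]$, then $\int|P_z|\,d\mu^*\ge c\rho$.
\end{lemma}

\begin{proof}
Take $v$ from Lemma~\ref{lem:signs}(a). Then
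\[
\int U_v\,d\mu-\int U_v\,d\mu^*=v^\top\xi-v^\top\xi^*\ge\kappa\rho-\sqrt{T+1}\,\rho^*\ge\kappa\rho/2 .
\]
Also $U_v=(\chi P_z)(\chi Q_{v,z})$ with $0<\chi Q_{v,z}\le C$. In each case one of the two terms on the left is nonpositive and can be dropped.
\end{proof}

\subsection{The Objective at a Poor Fit}\label{app:landscape}

We first select $n$ well-conditioned interpolation nodes among the traits. Exactly one polynomial $e$ among $1$, $a$, $1-a$, $a(1-a)$ has leading coefficient $-\chi$ and degree of the same parity as $n$. The polynomial $\bar e=a(1-a)/e$ has the same parity and leading coefficient $\chi$. Put $m=(n+\deg e)/2$. As $n\ge1$, we have $m\ge\max\{1,\deg e\}$, and $\deg\bar e+2(m-1)=n$. Lemma~\ref{lem:mass} therefore gives
\begin{equation}\label{eq:mass}
\int\bar e(a)\prod_{j=1}^{m-1}(a-z_j)^2\,d\mu(a)\ge c\rho\qquad\text{for all }z_1,\dots,z_{m-1}\in[0,1].
\end{equation}
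In particular, $\mu$ has at least $m$ distinct atoms. Choose a set $J$ of $m$ indices that maximizes
\[
\prod_{i\in J}p_i\bar e(a_i)\prod_{i,j\in J,\ i<j}(a_i-a_j)^2 ,
\]
and put $W_i=\prod_{j\in J\setminus i}|a_i-a_j|$ for $i\in J$. Apply \eqref{eq:mass} with the nodes $a_j$, $j\in J\setminus i$. By maximality of $J$, the term with index $i$ is the largest of the $S$ terms of the integral. Since all factors are at most one, we obtain
\begin{equation}\label{eq:fekete}
p_i\bar e(a_i)W_i^2\ge c\rho,\qquad W_i\ge c\rho^{1/2},\qquad |a_i-a_j|\ge W_i\quad(j\in J\setminus i).
\end{equation}

If $e(0)=0$, call the index in $J$ with the smallest trait an \emph{end} index, and put $\Delta_i=a_i$ for it. If $e(1)=0$, do the same for the largest trait, with $\Delta_i=1-a_i$. The other indices in $J$ are \emph{inner}, and have $\Delta_i=1$. Define
\[
\pi(a)=\prod_{j\text{ inner}}(a-a_j),\qquad P(a)=\pi(a)^2\prod_{j\text{ end}}(a-a_j).
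\]
Then $\deg P=2m-\deg e=n$. For $i\in J$, let $G_i$ be $P$ with all factors $a-a_i$ removed, and put $P_i=|G_i(a_i)|\le1$. Then $P_i=W_i^2/D_i$, where $D_i$ is the product of $|a_i-a_j|$ over the end indices $j\ne i$. The distance from $a_i$ to the smallest trait in $J$ is at most $a_i$, and the distance to the largest is at most $1-a_i$. Hence $D_i\le e(a_i)/\Delta_i$, and also $D_i\le1$. As $\omega_i=e(a_i)\bar e(a_i)$, \eqref{eq:fekete} gives
\begin{equation}\label{eq:nodes}
p_iP_i\ge c\rho,\qquad p_i\omega_iP_i\ge c\rho\,\Delta_i\qquad(i\in J).
\end{equation}

\begin{lemma}\label{lem:normal}
There is $c_1>0$ such that if $g\le c_1\rho^{7/2}$, then $\Delta_i\le Cg\rho^{-2}$ for every end index, and
\[
\varphi=\tilde R-F,\qquad F=e\,\pi^2q,
\]
where $\|\tilde R\|_{C^2}\le Cg\rho^{-3/2}$, $\|q\|_{C^2}\le C\rho$, and $q\ge c\rho$ on $[0,1]$.
\end{lemma}

\begin{proof}
Write $\varphi=R+PQ$, where $R$ is the Hermite interpolant at the roots of $P$:
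\[
R(a)=\sum_{i\in J}\frac{\varphi(a_i)}{G_i(a_i)}\,G_i(a)+\sum_{i\text{ inner}}\Big(\frac{\varphi}{G_i}\Big)'(a_i)\,(a-a_i)G_i(a).
\]
By \eqref{eq:grad} and \eqref{eq:nodes}, $|\varphi(a_i)|/P_i\le Cg/\rho$ for $i\in J$, and $|\varphi'(a_i)|/P_i\le Cg/\rho$ for inner $i$. By \eqref{eq:fekete}, $|G_i'(a_i)/G_i(a_i)|\le C\rho^{-1/2}$. Hence
\[
\|R\|_{C^2}\le Cg\rho^{-3/2}\le Cc_1\rho^2 .
\]
For small $c_1$, Lemma~\ref{lem:signs}(b) applies to $\hat v$ and gives $q:=\chi Q\ge c\rho$. Also $\|q\|_{C^2}\le C\rho$.

At an end index, $|\varphi'(a_i)-R'(a_i)|=P_iq(a_i)\ge c\rho P_i$. Since $P_i\ge c\rho$, for small $c_1$ the term $|R'(a_i)|$ is at most half of this lower bound. Therefore
\[
g\ge p_i\omega_i|\varphi'(a_i)|\ge c\rho\,p_i\omega_iP_i\ge c\rho^2\Delta_i .
\]
Moving each end root of $P$ to its endpoint turns $P$ into $-\chi e\pi^2$. This changes $PQ$ by at most $Cg\rho^{-2}\cdot\rho$ in the $C^2$ norm, and we absorb the change into $\tilde R$.
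\end{proof}

The normal form shows that the gradient can push only weakly toward the boundary. Note that the next bounds lack the factors $p_j$ and $\omega_j$, respectively, that appear in \eqref{eq:grad}.

\begin{lemma}\label{lem:push}
For every $j\in\{1,\dots,S\}$, we have $\varphi(a_j)\le C\rho^{-5/2}g$. Moreover, $p_j\varphi'(a_j)\le C\rho^{-5/2}g$ if $a_j\le1/2$, and $-p_j\varphi'(a_j)\le C\rho^{-5/2}g$ if $a_j\ge1/2$.
\end{lemma}

\begin{proof}
If $g>c_1\rho^{7/2}$, all three bounds follow from $\|\varphi\|_{C^1}\le C\rho$. Otherwise Lemma~\ref{lem:normal} applies, and $\varphi\le\tilde R$ gives the first bound.

Let $a_j\le1/2$; the other case is symmetric. By \eqref{eq:nodes}, there is $c_2>0$ such that $\omega_i\ge c_2\rho$ for every inner $i$. If $a_j\ge c_2\rho/2$, then \eqref{eq:grad} gives $p_j|\varphi'(a_j)|\le Cg/\rho$. If $a_j<c_2\rho/2$, then $a_j$ is at distance at least $c_2\rho/2$ from the roots of $\pi$. Since $e'/e\ge-2$ on $(0,1/2]$, at $a_j$ we have
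\[
\frac{F'}F=\frac{e'}e+\frac{2\pi'}\pi+\frac{q'}q\ge-\frac C\rho .
\]
Hence $\varphi'(a_j)\le\tilde R'(a_j)+(C/\rho)\big(\tilde R(a_j)-\varphi(a_j)\big)$. Multiply by $p_j$, and use \eqref{eq:grad} and the bound on $\tilde R$.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $\sigma=\sigma(\theta)$. There is $c_3>0$ such that if $g\le c_3(\sigma\rho^3)^2$, then some nonzero $d\in V$ satisfies $d^\top\nabla^2L(\theta)d\le-c\,\sigma\rho^3\|d\|_\theta^2$.
\end{lemma}

\begin{proof}
The constants $c,C$ below do not depend on $c_3$, which we take small enough for each step. Lemma~\ref{lem:normal} applies. An end index would satisfy $\sigma\le\Delta_i\le Cc_3\sigma^2\rho^4<\sigma$, so there is none. Thus $e=1$, $\chi=-1$, $n=2m$ and $P_i=W_i^2$. The second part of Lemma~\ref{lem:mass} now gives $\int\prod_{j=1}^m(a-z_j)^2d\mu^*>0$ for all $z$. So $\mu^*$ has more than $m$ atoms, and $m<S$.

Choose $j\notin J$, let $i\in J$ have the trait nearest to $a_j$, and put $h=|a_j-a_i|$. For $l\in J$ we have $|a_i-a_l|\le2|a_j-a_l|$, so $|\pi(a_j)|\ge chW_i$. Using \eqref{eq:grad} and \eqref{eq:fekete},
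\[
c\rho^2h^2\le F(a_j)=\tilde R(a_j)-\varphi(a_j)\le Cg\rho^{-3/2}+Cg/\sigma\le Cc_3\rho^4 .
\]
Thus $h\le C\sqrt{c_3}\,\rho$. Recall that $\omega_i\ge c\rho$ and $W_i^2\ge c\rho$. So the four ratios
\[
\frac h{\omega_i},\qquad\frac h{W_i},\qquad\frac{h^2}{\rho W_i^2},\qquad\frac{\|\tilde R\|_{C^2}}{\rho W_i^2}
\]
tend to zero uniformly with $c_3$.

Write $F=(a-a_i)^2H$, where $H=q\prod_{l\in J\setminus i}(a-a_l)^2$. For $|a-a_i|\le h$ and $l\in J\setminus i$, we have $|a-a_l|\ge|a_i-a_l|/2\ge W_i/2$. Hence on this interval
\[
H\ge c\rho W_i^2,\qquad|H'|\le CH/W_i,\qquad|H''|\le CH/W_i^2 .
\]
It follows that $F''=2H+4(a-a_i)H'+(a-a_i)^2H''\ge H$ there. So $\varphi''\le-c\rho W_i^2$ at both $a_i$ and $a_j$.

Let $d$ have $\dot a_i=1/p_i$, $\dot a_j=-1/p_j$ and all other entries zero, and put $\underline p=\min\{p_i,p_j\}$. Then
\[
d^\top\nabla^2L\,d=\sum_t\partial_z^2\ell_t\cdot\big(u_t'(a_i)-u_t'(a_j)\big)^2+\frac{\varphi''(a_i)}{p_i}+\frac{\varphi''(a_j)}{p_j}\le Ch^2-\frac{c\rho W_i^2}{\underline p}\le-\frac{c\rho W_i^2}{2\underline p}.
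\]
Since $\omega_j\ge\omega_i-h\ge\omega_i/2$, we have $\|d\|_\theta^2\le C/(\underline p\,\omega_i)^2$. The quotient is therefore at most $-c\,\underline p\,\rho\,(\omega_iW_i^2)\,\omega_i$. By \eqref{eq:nodes}, this is at most $-c\sigma\rho^3$.
\end{proof}

\subsection{Global Complexity Analysis of CRNAS}\label{app:complexity}

One step multiplies each slack by a factor in $[\alpha,2]$, so all iterates are interior. Parts (a) and (c) of the next lemma are the basic estimates of \cite{wu}. We write $\langle\cdot,\cdot\rangle_\theta$ for the inner product of the local norm.

\begin{lemma}\label{lem:step}
For every $k$ and every $h\in V$:
\begin{enumerate}
\item[(a)] $L(\theta^k)-L(\theta^{k+1})\ge Mr_k^3/12$;
\item[(b)] if $r_k<1-\alpha$, then $\big|\nabla L(\theta^{k+1})^\top h+\frac M2r_k\langle d^k,h\rangle_{\theta^k}\big|\le\frac\beta2r_k^2\|h\|$;
\item[(c)] $g(\theta^{k+1})\le Cr_k^2$ and $h^\top\nabla^2L(\theta^{k+1})h\ge-Cr_k\|h\|_{\theta^{k+1}}^2$;
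\item[(d)] $L\le L(\theta^k)$ on the segment from $\theta^k$ to $\theta^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the cubic model in Step 1. Taylor's theorem gives $L(\theta^k+d)\le L(\theta^k)+\psi(d)-\frac M{12}\|d\|_{\theta^k}^3$, and $\psi(d^k)\le0$. This proves (a).

If $r_k<1-\alpha$, then $d^k$ is a local minimizer of $\psi$ on $V$. The first-order condition and Taylor's theorem for $\nabla L$ give (b). The second-order condition gives $h^\top\nabla^2L(\theta^k)h\ge-Mr_k\|h\|_{\theta^k}^2$. Now (c) follows from the Lipschitz bound and $\|h\|\le\|h\|_{\theta^k}\le2\|h\|_{\theta^{k+1}}$. If $r_k=1-\alpha$, then (c) holds because $\nabla L$ and $\nabla^2L$ are bounded.

Comparing $d^k$ with $-d^k$ shows that $\nabla L(\theta^k)^\top d^k\le0$. So the convex quadratic $\lambda\mapsto\psi(\lambda d^k)/\lambda$ is nonpositive at both ends of $[0,1]$, and hence between them. This proves (d), using only that the model majorizes $L$.
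\end{proof}

Next we bound the path length. Comparing a descent path with a curve of points of smallest gradient is an idea of Kurdyka and D'Acunto \cite{kurdyka,dk}; see \cite{josz} for uniform length bounds for the gradient method. In the local norm, the comparison curve has logarithmic length.

We use two facts about the o-minimal structure $\mathbb R_{\rm an}$ \cite{vdm}. First, a definable family of nonempty sets has a definable selection. Second, for a definable family of functions of one variable, there is a uniform bound on the number of points needed to cut the domain into open intervals on which the function is $C^1$ and monotone.

\begin{lemma}\label{lem:length}
If $\sigma(\theta^k)\ge\sigma>0$ for $0\le k\le K$, then $\sum_{k<K}r_k\le C\log(1/\sigma)$.
\end{lemma}

\begin{proof}
Note that $\sigma\le1/2$. The set $\Theta_\sigma=\{\theta\in\Theta:\sigma(\theta)\ge\sigma\}$ is compact and convex, so $\mathcal I=L(\Theta_\sigma)$ is a compact interval. For $\nu\in\mathcal I$, let $\Gamma(\nu)$ be the minimum of $g$ on $\{\theta\in\Theta_\sigma:L(\theta)=\nu\}$.

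The loss is analytic in $(\theta,y)$ near a compact semialgebraic set, so $L$ and $g$ are definable in $\mathbb R_{\rm an}$. We can thus select a minimizer $\vartheta(\nu)$ definably in $(\nu,y,\sigma)$. Remove at most $N_1$ points from $\mathcal I$, including its endpoints, so that $\Gamma$ and all slacks $x_l(\vartheta(\nu))$ are $C^1$ and monotone on each remaining interval. The number $N_1$ does not depend on $y$ or $\sigma$. Differentiating $L(\vartheta(\nu))=\nu$ gives
\[
1\le\Gamma(\nu)\,\|\vartheta'(\nu)\|_{\vartheta(\nu)}\le\Gamma(\nu)\sum_{l=1}^{3S}\Big|\frac d{d\nu}\log x_l(\vartheta(\nu))\Big| .
\]
Each slack lies in $[\sigma,1]$, so $\int_{\mathcal I}d\nu/\Gamma(\nu)\le3SN_1\log(1/\sigma)$.

For $r_k>0$, the intervals $\mathcal I_k=[L(\theta^{k+1}),L(\theta^k)]$ have nonempty, disjoint interiors. At most $2N_1$ of them contain a removed point. For any other such $k\ge1$, monotonicity and Lemma~\ref{lem:step}(c) give
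\[
\Gamma\le\max\{g(\theta^k),g(\theta^{k+1})\}\le C\max\{r_{k-1},r_k\}^2\quad\text{on }\mathcal I_k .
\]
If $r_k\ge r_{k-1}/2$, Lemma~\ref{lem:step}(a) then yields $\int_{\mathcal I_k}d\nu/\Gamma\ge cr_k$. So, with at most $2N_1+1$ exceptions,
\[
r_k\le\frac{r_{k-1}}2+C\int_{\mathcal I_k}\frac{d\nu}{\Gamma(\nu)} .
\]
The exceptional steps have $r_k\le1$. Summing over $k$ proves the lemma.
\end{proof}

In the other direction, the path length controls the slacks.

\begin{lemma}\label{lem:slack}
If $\theta^{k+1}$ is poor and $r_k<1-\alpha$, then
\[
\frac1{\sigma(\theta^{k+1})}\le\frac1{\sigma(\theta^k)}+C\rho(\theta^{k+1})^{-5/2}\,r_k .
\]
\end{lemma}

\begin{proof}
We may assume $r=r_k>0$. Write $\theta^k=(p,a)$ and $d^k=(\dot p,\dot a)$, and mark quantities at $\theta^{k+1}$ with a plus sign. Put $B=(\rho^+)^{-5/2}\ge c$.

Apply Lemma~\ref{lem:step}(b) with $h=(\mathbf e_j-p^+,0)$. Then $\nabla L(\theta^{k+1})^\top h=\varphi^+(a_j^+)$. Since $p_l^+\le2p_l$, we also have $|\langle d^k,h\rangle_{\theta^k}-\dot p_j/p_j^2|\le Cr$. Lemmas~\ref{lem:push} and~\ref{lem:step}(c) give
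\[
-\frac M2\,r\,\frac{\dot p_j}{p_j^2}\le\varphi^+(a_j^+)+Cr^2\le CBr^2 .
\]
If $\dot a_j<0$ and $a_j^+\le1/2$, the choice $h=(0,\mathbf e_j)$ similarly gives
\[
-\frac M2\,r\,\frac{\dot a_j}{a_j^2}\le-\frac M2\,r\,\langle d^k,h\rangle_{\theta^k}\le p_j^+(\varphi^+)'(a_j^+)+Cr^2\le CBr^2 .
\]
The slack $1-a_j$ is handled symmetrically. So every slack $x$ that decreases to a value $x^+\le1/2$ satisfies
\[
\frac1{x^+}-\frac1x=\frac{x-x^+}{xx^+}\le\frac{x-x^+}{\alpha x^2}\le CBr .
\]
Every other slack has $1/x^+\le\max\{1/x,2\}\le1/\sigma(\theta^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=C_0^2w_+/w_-$, and suppose that $L(\theta^K)>\max\{\Lambda L^*,\epsilon\}$. The same then holds for all earlier iterates. By \eqref{eq:equiv}, $L^*\ge w_-(\rho^*)^2$, so $\theta^0,\dots,\theta^K$ are poor and have $\rho\ge c\epsilon^{1/2}$. Let $\sigma=\min_{k\le K}\sigma(\theta^k)$.

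By Lemma~\ref{lem:step}(a), at most $C$ steps have $r_k=1-\alpha$. Each of them multiplies $1/\sigma(\theta^k)$ by at most $1/\alpha$. Lemma~\ref{lem:slack} covers all other steps. Together with Lemma~\ref{lem:length}, this gives
\begin{equation}\label{eq:loop}
\frac1\sigma\le C\Big(\frac1\delta+\epsilon^{-5/4}\sum_{k<K}r_k\Big)\le C\big(\delta^{-1}+\epsilon^{-5/4}\big)\log\frac1\sigma .
\end{equation}
Since $\log x\le\sqrt x$, we get $1/\sigma\le C(\delta^{-1}+\epsilon^{-5/4})^2$. Hence $\log(1/\sigma)\le C\log(1/(\delta\epsilon))$.

Let $k<K$, and apply Lemma~\ref{lem:curv} at $\theta^{k+1}$. Either $g(\theta^{k+1})\ge c(\sigma\epsilon^{3/2})^2$, or some direction has scaled curvature at most $-c\sigma\epsilon^{3/2}$. In both cases Lemma~\ref{lem:step}(c) gives $r_k\ge c\sigma\epsilon^{3/2}$. By Lemma~\ref{lem:length} and \eqref{eq:loop},
\[
K\le\frac{C\log(1/\sigma)}{\sigma\epsilon^{3/2}}\le C\big(\delta^{-1}+\epsilon^{-5/4}\big)\epsilon^{-3/2}\log^2\frac1{\delta\epsilon}.
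\]
With a large enough constant in $N$, this gives $K<N$. It also gives $r_k\ge1/N$ for all $k<K$, so the stopping test cannot return $\theta^K$.
\end{proof}

\subsection{Recovery of the Parameters}\label{app:recovery}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
A nonzero combination of $u_0,\dots,u_{2S-1}$ has at most $2S-1$ zeros. So Hermite interpolation by these functions at any $2S$ nodes is uniquely solvable. Written with divided differences, the interpolation matrix is continuous on $[0,1]^{2S}$, and its inverse is therefore bounded.

(a) Interpolate each monomial of degree at most $2S-1$ at the traits of $\theta$ and $\theta^\circ$. This shows that the corresponding moments of $\mu_\theta$ and $\mu_{\theta^\circ}$ differ by at most $C\|f(\theta)-f(\theta^\circ)\|$. Wu and Yang \cite[Proposition 1]{wy} proved the following: if two distributions on $[-1,1]$ have at most $S$ atoms, and their first $2S-1$ moments differ by at most $\zeta$, then their $W_1$ distance is $O(S\zeta^{1/(2S-1)})$. Finally, Theorem~\ref{thm:main}, \eqref{eq:equiv} and $L^*\le L(\theta^\circ)$ give $\|f(\theta^k)-f(\theta^\circ)\|\le C(\|y-f(\theta^\circ)\|+\sqrt\epsilon)$.

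(b) Here constants may depend on $\theta^\circ$. By interpolation, $f(\theta)=f(\theta^\circ)$ only at relabelings of $\theta^\circ$. Interpolation with double nodes shows that the Jacobian of $f$ at $\theta^\circ$ is injective. So $\nabla^2L(\theta^\circ)$ is positive definite when $y=f(\theta^\circ)$. Choose disjoint closed interior balls of equal radius about the relabelings, on which $\nabla^2L\succeq cI$ for all nearby $y$.

Outside these balls, $\|f(\theta)-f(\theta^\circ)\|\ge c$ by compactness. For small $\rho_0$ and $\epsilon$, the set $\{L\le\max\{\Lambda L^*,\epsilon\}\}$ therefore lies in the balls. By symmetry each ball contains a global minimizer $\hat\theta$, which is its only stationary point. Theorem~\ref{thm:main} puts all late iterates in the balls, and they stay in one ball because $r_k\to0$. There, strong convexity and Lemma~\ref{lem:step}(c) give $\|\theta^{k+1}-\hat\theta\|\le Cr_k^2$. The inequality $\psi(d^k)\le0$ gives $r_k\le C\|\theta^k-\hat\theta\|$. These two bounds prove convergence and the quadratic rate.
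\end{proof}

The last two bounds are local. For any smooth objective and any $M>0$, they show that CRNAS converges quadratically from all points close to an interior minimizer with positive definite Hessian.

\subsection{Analysis of the Joint Drug Response Problem}\label{app:pheno}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Put $z_i(d)=e^{3a_i(d)}\le e^3$ and $D(d)=z_1(d)-z_2(d)$. The values $f(3,d)$, $f(6,d)$, $f(9,d)$ are the first three moments of the measure with mass $p_i$ at $z_i(d)$. Its variance is $p_1p_2D(d)^2$, and its third central moment is $p_1p_2(p_2-p_1)D(d)^3$. Both differ from their true values by at most $C\sqrt L$.

For small $h>0$, take the true parameters $p=(1/3,2/3)$, $\gamma=(0.08,0.04)$, $n_i=2$ and $E_i=h^2$. Choose $b_i$ so that the numbers $(e^{\gamma_i}b_i)^3$ are $1+2h$ and $1-h$. At each positive dose, the $z_i(d)$ equal these numbers up to $O(h^4)$. Define $\theta'$ in the same way, but with $1-2h$ and $1+h$.

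The two models agree at dose $0$. At positive doses, both have mean $1$ and variance $2h^2$, up to $O(h^4)$. Expanding $z^{\tau/3}$ about $z=1$ gives $L(\theta')<C_1h^6$ for some constant $C_1$. Let $\Omega$ be the component of $\{L<C_1h^6\}$ that contains $\theta'$, and fix a positive dose $d_1$.

On $\Omega$, the variance at dose $0$ is positive, and the variance at $d_1$ is at least $2h^2-O(h^3)>0$. So $D(0)D(d_1)$ does not vanish on $\Omega$. It is negative at $\theta'$, and hence on all of $\Omega$. The product of the third central moments at the two doses is therefore nonpositive on $\Omega$, whereas its true value is positive. Thus $\inf_\Omega L>0$. The last claim follows from the proof of Lemma~\ref{lem:step}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pheno}]
Label the true parameter $\theta^\circ$ by increasing proportion. Let $A(\theta)$ be the list, over all doses, of the proportions and rates of $\theta$. For one subpopulation and doses $0<d_1<d_2<d_3$,
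\begin{equation}\label{eq:hill}
Y_j:=\frac1{1-e^{a(d_j)-a(0)}}=\frac{1+E^nd_j^{-n}}{1-b},\qquad
\frac{Y_1-Y_2}{Y_2-Y_3}=\frac{\int_0^{\log(d_2/d_1)}e^{ns}\,ds}{\int_0^{\log(d_3/d_2)}e^{-ns}\,ds}.
\end{equation}
The last ratio has a positive derivative in $n$. So the rates determine $n$, and then $b$ and $E$, uniquely and smoothly near the true values. The reconstruction in Stage 2 is therefore a smooth map $\Psi$ near $A(\theta^\circ)$, and $\Psi(A(\theta))=\theta$ whenever $A(\theta)$ is near $A(\theta^\circ)$.

Hence $A$ has an injective derivative at $\theta^\circ$. By the proof of Corollary~\ref{cor:recovery}(b), so does the prediction map at each dose. The joint loss is thus uniformly strongly convex on a ball about $\theta^\circ$ when the noise is small.

The same proof shows that, for small noise, a small loss at one dose forces the proportions and rates at that dose to be near a relabeling of the true ones. Since the true proportions are distinct, sorting removes the relabeling. This has two consequences. First, any sorted $\theta$ with small joint loss has $A(\theta)$ near $A(\theta^\circ)$, so $\theta=\Psi(A(\theta))$ is near $\theta^\circ$. The global minimizer therefore exists, is unique up to relabeling, and tends to $\theta^\circ$ with the noise. Second, by Theorem~\ref{thm:main}, the starting point of Stage 2 is as close to $\theta^\circ$ as we wish once $\epsilon$ and the noise are small. The local convergence noted in Appendix~\ref{app:recovery}, whose radius is uniform for small noise, completes the proof.
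\end{proof}

\end{document}
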